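# The Lai–Robbins Bound at Every Temperature: Exact Sampling Regret and the Hardest Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** In tilted sampling, a learner uses bandit feedback to imitate the Gibbs distribution of an unknown reward at inverse temperature $\beta$. Worst-case regret bounds increase with $\beta$ until they reach the bandit rate, which suggests that sampling is easier than optimization. We ask what happens on a fixed instance. For $K$ arms with Gaussian noise, we determine the optimal sampling regret up to a factor $1+o(1)$, uniformly over all $\beta$ bounded away from zero. The formula equals $\frac{K-1}{2}\beta\log T$ to first order at fixed $\beta$, and it reduces to the Lai–Robbins bound when $\beta\gg\log T$. It is not monotone in between. It peaks at order $\log^2T$, so an intermediate temperature is harder than optimization by an unbounded factor. A closed-form anytime rule, Huber Sampling, attains the formula at every temperature.

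## 1 Introduction

The difficulty of a stochastic bandit problem is measured in two standard ways. In the worst case over instances, regret grows as $\sqrt T$. On a fixed instance it is logarithmic, and Lai and Robbins [1] identified the constant. For unit-variance Gaussian rewards with gaps $\Delta_a$, the optimal regret is asymptotic to $\sum_{a:\Delta_a>0}2\log T/\Delta_a$.

Pedramfar and Ravanbakhsh [2, 3] replace the best arm by the Gibbs distribution $S_\beta(f)\propto\mu e^{\beta f}$. In each round, the learner pays its KL divergence from this target, divided by $\beta$. Their bounds for Upper Confidence Sampling (UCS) and Thompson Sampling for Sampling (TS$^2$) have the schematic form $\min\{\sqrt{T\log T},\,\beta\log T\}$. This connects sampling to the worst-case theory of bandits.

**The question.** On a fixed instance, sampling and optimization both have logarithmic regret, so comparing them requires constants. The two constants cannot be joined by a limit, because $\beta\log T$ diverges as $\beta\to\infty$. What replaces the Lai–Robbins bound at positive temperature, and which temperature is hardest?

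**The answer for two arms.** Write $L=\log T$, let $\Delta$ be the gap, and fix a small $c>0$.

| Inverse temperature | Optimal sampling regret, up to $1+o(1)$ |
|---|---|
| $c\le\beta\Delta\le(1-c)L$ | $\frac\beta2(L-\beta\Delta)$ |
| $\beta\Delta=L$ | $\frac{1}{2\Delta}L\log L$ |
| $(1+c)L\le\beta\Delta\le2L$ | $\frac{3\beta}4+\frac\beta2\log\frac{\beta\Delta}{2(\beta\Delta-L)}$ |
| $\beta\Delta\ge2L$ | $\frac{2L}{\Delta}-\frac{L^2}{\beta\Delta^2}$ |

The regret rises to $L^2/(8\Delta)$ at $\beta\Delta=L/2$. It then falls below the Lai–Robbins value, and finally returns to that value from below.

**Algorithms and contributions.**

- We introduce Huber Sampling, which needs neither the horizon nor the gaps. We bound its regret by an explicit formula, uniformly in the temperature (Theorem 1).
- We prove a matching lower bound, including the critical window around $\beta\Delta=\log T$ (Theorem 2).
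- We derive the phases of the problem and the regret at the hardest temperature (Corollaries 1 and 2).
- We show that, at fixed temperature, TS$^2$ loses a factor of two and UCS generically loses a factor of order $\log T$ (Proposition 1).

Appendix A discusses earlier work and the ideas we borrow.

## 2 Problem Setup

There are $K\ge2$ arms and a known base distribution $\mu$ with full support. An instance is a vector $f\in\mathbb R^K$ of mean rewards. Let $\mathcal U$ be the set of instances with a unique best arm. Write $\Delta_a=\max_bf_b-f_a$, and let $\Delta_{\min}$ be the smallest positive gap. The target is
$$p=S_\beta(f),\qquad p_a\propto\mu_ae^{\beta f_a}.$$

In round $t$, the learner chooses a distribution $\pi_t=S_\beta(g_t)$, using the history and possibly internal randomness. It draws $A_t\sim\pi_t$ and observes $Y_t$, which is $f_{A_t}$ plus noise. Its expected sampling regret [3] is
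$$R(f)=\frac1\beta\,\mathbb E\sum_{t=1}^TD_{\rm KL}(\pi_t\,\|\,p).$$

The noise variables are independent, centered, and identically distributed within each arm. They are $1$-sub-Gaussian in the upper bound and standard Gaussian in the lower bound. For noise level $\sigma$, replace $(f,\beta)$ by $(f/\sigma,\sigma\beta)$ and multiply the regret by $\sigma$. Throughout, $K$, $\mu$ and $\beta_0>0$ are fixed, $\beta\ge\beta_0$, and $L=\log T$.

As in the classical theory, a lower bound must exclude policies that guess the instance.

**Definition 1.** A policy, which may depend on $T$ and $\beta$, is *uniformly efficient* if for every compact $\mathcal K\subset\mathcal U$ there is a $\kappa$ such that, for all large $T$, we have $R(f)\le L^\kappa$ for every $f\in\mathcal K$ and $\beta\ge\beta_0$.

## 3 The Optimal Sampling Regret

### 3.1 Regret Formula

Define
$$\Psi(x)=\begin{cases}2x-x^2,&0\le x\le\frac12,\\[2pt] \frac34+\frac12\log\frac1{2(1-x)},&\frac12\le x<1.\end{cases}$$
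For each suboptimal arm, let $x_a=\min\big\{\frac{L}{\beta\Delta_a},\frac{\beta\Delta_a}{1+\beta\Delta_a}\big\}$. Its *exploration cost* and *estimation cost* are
$$\Lambda_a^{\rm ex}=\beta\,\Psi(x_a),\qquad \Lambda_a^{\rm est}=\frac\beta2\log\Big(1+\frac{Te^{-\beta\Delta_a}}{\beta^2}\Big).$$
Our formula for the optimal regret is
$$\Lambda(f)=\sum_{a:\Delta_a>0}\big(\Lambda_a^{\rm ex}+\Lambda_a^{\rm est}\big).$$

**Intuition for the two costs.** Consider an arm with gap $\Delta$ at time $t=e^u$, and put $B=\beta\Delta$. If its mean were higher by $y\le\Delta$, the target would have drawn it about $e^{u-B+\beta y}$ times. After $n$ pulls, the evidence discounts this alternative by $e^{-ny^2/2}$. The product is at most one for every $y\in[0,\Delta]$ exactly when $n\ge N(u)$, where
$$N(u)=\begin{cases}2u/\Delta^2,&0\le u\le B/2,\\[2pt] \dfrac{\beta^2}{2(B-u)},&B/2\le u<B.\end{cases}$$
For $u\le B/2$, the most dangerous alternative makes the arm optimal, as in [1]. For larger $u$, it leaves the arm suboptimal and only increases its Gibbs weight.

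A pull made with probability about $1/t$ costs $(B-u)/\beta$, which is less than $\Delta$. Adding these costs gives the exploration term, through the identity
$$\int_0^BN(\min\{u,v\})\,du=\beta^2\,\Psi(v/B),\qquad 0\le v<B.\tag{1}$$
Both sides of (1) vanish at $v=0$ and have derivative $(B-v)N'(v)$.

After time $e^B$, the target itself draws the arm. The learner must then estimate the arm's weight, and the $n$-th pull costs about $\beta/(2n)$. This gives the estimation term.

### 3.2 Algorithm

For $n>0$, define the one-sided Huber function
$$\ell_n(x)=\begin{cases}0,&x\le0,\\ nx^2/2,&0\le x\le\beta/n,\\ \beta x-\beta^2/(2n),&x\ge\beta/n.\end{cases}$$
Let $n_a=n_a(t)$ be the number of pulls of arm $a$ before round $t$. Let $\hat f_a$ be its empirical mean, and put $\hat\Delta_a=\max_b\hat f_b-\hat f_a$.

*Huber Sampling (HS)* draws from $\mu$ until every arm has been observed. After that it uses
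$$\pi_t(a)\ \propto\ \mu_a\exp\big(-\ell_{n_a}(\hat\Delta_a)\big).$$
Equivalently, $g_t(a)=\max_b\hat f_b-\ell_{n_a}(\hat\Delta_a)/\beta$.

The quadratic branch is Maillard sampling [4, 5]. The linear branch is Gibbs sampling with the bonus $\beta/(2n_a)$.

### 3.3 Regret Guarantees

**Theorem 1 (Sampling regret of HS).** *Suppose the noise is $1$-sub-Gaussian. For every compact $\mathcal K\subset\mathcal U$, Huber Sampling satisfies*
$$\limsup_{T\to\infty}\ \sup_{\beta\ge\beta_0}\ \sup_{f\in\mathcal K}\ \frac{R(f)}{\Lambda(f)}\le1.$$
*In particular, its regret is $O(\log^2T)$ uniformly in $\beta$, so it is uniformly efficient.*

The proof charges regret to individual pulls. The Huber function is chosen so that the cost of under-sampling an arm is neutral in expectation, up to a negligible remainder. See Appendix D.

**Theorem 2 (Lower bound).** *Suppose the noise is standard Gaussian. For every uniformly efficient policy, every $f\in\mathcal U$ and every $r>0$,*
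$$\liminf_{T\to\infty}\ \inf_{\beta\ge\beta_0}\ \sup_{\|f'-f\|_\infty\le r/\beta}\ \frac{R(f')}{\Lambda(f)}\ge1.$$
*Along any sequence with $\limsup L/(\beta\Delta_{\min})<1$, the bound holds at $f$ itself: $\liminf R(f)/\Lambda(f)\ge1$.*

See Appendix E for the proof.

The neighborhood has its usual role of excluding superefficiency at a single point. Within it, every target probability changes by a factor of at most $e^{2r}$. For small $r$, we also have $\Lambda(f')/\Lambda(f)\to1$ uniformly on it (Lemma 1). Hence **HS attains equality in Theorem 2**.

## 4 The Role of Temperature

### 4.1 Phases and the Hardest Temperature

**Corollary 1.** *Fix $f\in\mathcal U$ and let $T\to\infty$. Sums range over suboptimal arms.*

1. *If $\beta=o(L)$, then $\Lambda\sim\frac{K-1}2\beta L$.*
2. *If $\beta/L\to b\in(0,1/\Delta_{\min})$, then $\Lambda\sim\frac b2\sum_a(1-b\Delta_a)_+\,L^2$.*
3. *If $\beta\Delta_{\min}=L$ and $k$ arms have gap $\Delta_{\min}$, then $\Lambda\sim\frac{k}{2\Delta_{\min}}L\log L$.*
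4. *If $\beta/L\to b\in(1/\Delta_{\min},\infty)$, then $\Lambda\sim b\sum_a\Psi\big(\frac1{b\Delta_a}\big)L$.*
5. *If $\beta/L\to\infty$, then $\Lambda\sim\sum_a2L/\Delta_a$.*

At fixed temperature, the leading constant depends on neither the gaps nor $\mu$. It exceeds the Lai–Robbins constant as soon as $\beta>\frac4{K-1}\sum_a1/\Delta_a$.

**Corollary 2.** *Order the positive gaps as $\Delta_{(1)}\le\dots\le\Delta_{(K-1)}$. Then*
$$\sup_{\beta\ge\beta_0}\Lambda(f)\ \sim\ \frac{\log^2T}{8}\ \max_{1\le k<K}\ \frac{k^2}{\Delta_{(1)}+\dots+\Delta_{(k)}}.$$
*For a maximizing $k$, this value is attained asymptotically at $\beta=k\log T\big/\big(2\sum_{i\le k}\Delta_{(i)}\big)$.*

See Appendix B for both proofs. The lower bound uses uniform efficiency only for the exploration cost. The $\log^2T$ peak therefore applies to every policy, in the local minimax sense of Theorem 2.

### 4.2 Optimism and Posterior Sampling

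We give the algorithms of [3] the same initialization as HS. With a flat prior, TS$^2$ uses $g_t(a)=\hat f_a+Z_{t,a}/\sqrt{n_a}$, where the $Z_{t,a}$ are independent standard Gaussians. With least-squares confidence sets of squared radius $\gamma\log t$, UCS uses $g_t(a)=\hat f_a+\sqrt{\gamma\log t/n_a}$.

**Proposition 1.** *For fixed $\beta$, $f$ and $\gamma>0$, and standard Gaussian noise,*
$$R_{\rm HS}=\tfrac{K-1}2\beta L+O(1),\qquad R_{{\rm TS}^2}=(K-1)\beta L+O(1),$$
$$R_{\rm UCS}=\tfrac{\beta\gamma}4\Big(K-\big(\textstyle\sum_a\sqrt{p_a}\big)^2\Big)L^2+\tfrac{K-1}2\beta L+O(1).$$

The coefficient of $L^2$ is positive unless the target is uniform. See Appendix C for the proof.

## 5 Limitations and Future Directions

The results are first-order asymptotics with fixed $K$ and gaps bounded away from zero. Our error bounds decay slowly near the critical temperature. The lower bound assumes Gaussian noise, and we evaluate UCS and TS$^2$ only at fixed $\beta$. We do not treat forward-KL regret, structured reward classes or changing action sets. For structured classes, the natural next question is whether the constraints $n\ge N(u)$ extend to a time-dependent optimal allocation problem.

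## Appendix A: Related Works

**Sampling and KL-regularized bandits.** The model and its zero-temperature limit come from [2, 3]. Zhao et al. [6] proved logarithmic regret for the equivalent KL-regularized objective. For $K$ arms, Ji et al. [7] give an $\tilde O(\beta K\log^2T)$ upper bound, a minimax lower bound of order $\beta K\log(T/(\beta^2K))$, and the rate $\tilde\Theta(\sqrt{KT})$ for large $\beta$. Wang and Zhang [8] observe that this lower bound requires $\beta$ not to be too small, and prove one for all $\beta$. These are worst-case bounds, and they are polynomial in $T$ once $\beta$ is. We know of no earlier instance-dependent characterization that is uniform in the temperature.

**Sharp constants.** Liu [9] analyzes the plug-in policy in KL-regularized reinforcement learning with a second-order expansion and the van Trees inequality. Our treatment of bounded $\beta$ uses the same two tools. Its constant is the analogue of the redundancy $\frac{K-1}2\log T$ in universal coding [10]. Our lower bound also uses the change of measure of [1], in the form given in [11]. The new ingredients are the alternatives that keep an arm suboptimal, and the summation of their costs over all time scales.

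**Randomized exploration.** At $\beta=\infty$, HS becomes the rule that Bian and Jun [5] attribute to Maillard, a Gaussian version of MED [4]. Step 1 of Appendix D follows their treatment of an underestimated best arm. A Gibbs policy with a bonus of the form $\beta/(2n)$ appears in K-learning [13]. The scale $\log t/\Delta$ appears in [14] as a tuning of Boltzmann exploration for ordinary regret.

## Appendix B: Properties of the Regret Formula

**Conventions.** It suffices to prove each uniform statement along an arbitrary sequence of problems with $T\to\infty$, $\beta\ge\beta_0$ and $f\in\mathcal K$. Passing to a subsequence, we assume the following:

- Arm $1$ is best, and all other gaps lie in $[\delta,1/\delta]$ for some $\delta>0$.
- Either $\beta$ is bounded or $\beta\to\infty$.
- For each $a\ne1$, the ratio $L/(\beta\Delta_a)$ has a limit in $[0,\infty]$.

When $\beta\to\infty$, we call arm $a$ *cold* if this limit is below one, and *warm* otherwise. Constants $c,C>0$ may depend on $K,\mu,\beta_0,\mathcal K$ and the subsequence, but not on $T$. Subscripts indicate further dependence. For the arm under discussion, write $\Delta=\Delta_a$, $B=\beta\Delta$, $D=B-L$ and $\Lambda_a=\Lambda_a^{\rm ex}+\Lambda_a^{\rm est}$.

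**Lemma 1.**

1. *We have $\Lambda_a=\frac\beta2(L-B)_++O(\min\{\beta,L\}\log L)$ and $cL\le\Lambda\le CL^2$.*
2. *For a cold arm, eventually $\Lambda_a^{\rm ex}=\beta\Psi(L/B)$, and $\Lambda_a^{\rm est}=o(1)$.*
3. *For a warm arm, put $M=2\big(\frac{\beta^2}{1+D_+}+e^{-D}\big)$. Then $M/\beta\to\infty$ and*
$$\Lambda_a^{\rm ex}=\tfrac\beta2\log\tfrac{\beta}{1+D_+}+O(\beta),\qquad\Lambda_a=\tfrac\beta2\log\tfrac M\beta+O(\beta).$$
*In particular, $\beta=o(\Lambda)$.*
4. *If $f'\in\mathcal K$ has the same best arm and $\|f'-f\|_\infty=O(1/\beta)$, then replacing $f$ by $f'$ changes each $\Lambda_a^{\rm ex}$ and $\Lambda_a^{\rm est}$ by $o(\Lambda)$.*

*Proof.* (1) If $B\ge2L$, then $\Lambda_a\le2L/\Delta+1/(2\beta)$. Otherwise $\beta\le CL$, so $\Psi(x_a)=O(\log L)$ and $\log(1+e^{-D}/\beta^2)=(-D)_++O(\log L)$. This proves the expansion and the upper bound. For $B<L/2$, the expansion gives $\Lambda_a\ge c\beta L$. For $B\ge L/2$, use $\Psi(x_a)\ge x_a\ge L/(4B)$.

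(2) Eventually $x_a=L/B$, and $\Lambda_a^{\rm est}\le1/(2\beta)$.

(3) Here $D_+=o(\beta)$. Also, $1-x_a=\max\{D/B,\,1/(1+B)\}$ is within a constant factor of $(1+D_+)/\beta$, which gives the first expansion. For the second, write
$$\log\tfrac M{2\beta}=\log\tfrac\beta{1+D_+}+\log\big(1+(1+D_+)e^{-D}/\beta^2\big).$$
The last term equals $2\Lambda_a^{\rm est}/\beta$ when $D\le0$. When $D>0$, both quantities are $O(1)$.

(4) For bounded $\beta$, the two costs are $O(1)$ and $\beta L/2+O(1)$. For a cold arm, $L/B$ changes by a factor $1+o(1)$ and stays away from one. For a warm arm, $D$ changes by $O(1)$, so both costs change by $O(\beta)=o(\Lambda)$. ∎

*Proof of Corollaries 1 and 2.* Cases 1 and 2 of Corollary 1 follow from Lemma 1(1). Case 3 follows from parts (2) and (3), and cases 4 and 5 follow from part (2).

For Corollary 2, part (1) gives, uniformly in $\beta$,
$$\Lambda=\max_{0\le k<K}\ \frac\beta2\Big(kL-\beta\sum_{i\le k}\Delta_{(i)}\Big)+O(L\log L).$$
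It remains to maximize each quadratic in $\beta$. ∎

## Appendix C: Bounded $\beta$ and Proof of Proposition 1

Assume that $\beta$ is bounded. After initialization, all three algorithms use $g_t(a)=\hat f_a+b_t(a)$. For HS, $0\le b_t(a)\le\beta/(2n_a)$. Call an event indexed by $t$ *overwhelming* if it fails with probability $O(t^{-k})$ for every $k$.

Since $p_a\ge\mu_ae^{-\beta\Delta_a}$, every round satisfies
$$\tfrac1\beta D_{\rm KL}(\pi_t\|p)\le\max_a\Delta_a+\tfrac1{\beta_0}\max_a\log\tfrac1{\mu_a}\le C.\tag{2}$$
This bound holds for all $\beta\ge\beta_0$. Failures of overwhelming events therefore contribute $O(1)$ regret in total.

By sub-Gaussian tails and a union bound, it is overwhelming that
$$|g_s(a)-f_a|\le C(\log t)^{2/3}/\sqrt{n_a(s)}$$
for all arms and all rounds $s\le t$ after initialization. For large $t$, this implies $\pi_s(a)\ge t^{-0.1}$ for all $s\le t$. By Azuma's inequality, it is also overwhelming that $|n_a(t)-\sum_{s<t}\pi_s(a)|\le t^{0.6}$. Together these give $n_a(t)\ge t^{0.9}/2$, and hence $\|g_t-f\|_\infty\le t^{-0.4}$.

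Applying this conclusion at every $s\in[\sqrt t,t]$ shows that, overwhelmingly,
$$n_a(t)=tp_a\big(1+O(t^{-0.4})\big).$$

Let $W_a=\sum_{s<t}\mathbf 1\{A_s=a\}(Y_s-f_a)$, and define $v_a=W_a/(tp_a)+\tilde b_a$. Here $\tilde b_a$ is $0$ for HS, $Z_{t,a}/\sqrt{tp_a}$ for TS$^2$, and $\sqrt{\gamma\log t/(tp_a)}$ for UCS. Overwhelmingly, $g_t-f=v+O(t^{-0.8})$. A Taylor expansion then gives
$$D_{\rm KL}(\pi_t\|p)=\tfrac{\beta^2}2\operatorname{Var}_{a\sim p}(v_a)+O(t^{-1.2}).$$
The same holds in expectation, by (2) and by Cauchy–Schwarz on the exceptional event.

The $W_a$ are centered and uncorrelated. Moreover, $\mathbb EW_a^2\le\mathbb En_a(t)$, with equality for standard Gaussian noise. Therefore
$$\mathbb E\operatorname{Var}_{a\sim p}\Big(\frac{W_a}{tp_a}\Big)=\sum_ap_a(1-p_a)\frac{\mathbb EW_a^2}{t^2p_a^2}\le\frac{K-1}t+O(t^{-1.4}),$$
again with equality in the Gaussian case.

The cross terms with $\tilde b$ have mean zero. The term $\tilde b$ adds $(K-1)/t$ for TS$^2$, and $\frac{\gamma\log t}t\big(K-(\sum_a\sqrt{p_a})^2\big)$ for UCS. Summing over $t$ proves Proposition 1. With Lemma 1(1), it also proves Theorem 1 for bounded $\beta$. ∎

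## Appendix D: Proof of Theorem 1

We may now assume $\beta\to\infty$. Fix $\eta\in(0,1)$ and set $\alpha=1+1/\eta$. Fix $0<\varepsilon\le\delta/(2\alpha)$, which will be decreased once in Step 5. Note that $\varepsilon\le\delta/4$ and $\varepsilon\le\eta\delta$.

Draw all rewards in advance, and let $\zeta_{a,n}$ be the error of the mean of the first $n$ rewards of arm $a$. We use three facts.

First, for every real $\lambda$,
$$\mathbb E\exp\big(\lambda\zeta_{a,n}-\lambda^2/(2n)\big)\le1.\tag{3}$$

Second, let $F_n\ge0$ be functions of the entire reward table. Summing over the rounds after initialization,
$$\mathbb E\sum_t\pi_t(a)F_{n_a(t)}=\mathbb E\sum_t\mathbf 1\{A_t=a\}F_{n_a(t)}\le\sum_{n=1}^T\mathbb EF_n.\tag{4}$$
The equality holds because $A_t$ has law $\pi_t$ given the past and the table.

Third, if a countable set $\Gamma\subset\mathbb R$ has a point within distance one of $nx$, then completing the square gives
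$$e^{nx^2/2}\le\sqrt e\,\sum_{\lambda\in\Gamma}e^{\lambda x-\lambda^2/(2n)}.\tag{5}$$

**Step 1: Few rounds are bad.** Call a round *good* if initialization is over, arm $1$ has the largest empirical mean, and $|\zeta_{1,n_1(t)}|\le\varepsilon$. We show that the expected number of other rounds is at most $C_\varepsilon$.

Initialization has bounded expected length. Afterwards, $\pi_t(a)\ge\mu_ae^{-\ell_{n_a}(\hat\Delta_a)}$, so an empirical leader $a$ is drawn with probability at least $\mu_a$. By (4), the expected number of rounds in which a leader has error exceeding $\varepsilon$ in absolute value is at most $C\sum_{a,n}\mathbb P(|\zeta_{a,n}|>\varepsilon)\le C_\varepsilon$.

In every remaining bad round, the largest empirical mean is at most $f_1-\varepsilon$. Put $n=n_1(t)$ and $y=-\zeta_{1,n}-\varepsilon$. Then $0\le\hat\Delta_1\le y$, so $\pi_t(1)\ge\mu_1e^{-ny^2/2}$.

For $y\ge0$ we have $y^2\le(y+\varepsilon/2)^2-\varepsilon^2/4$. Applying (5) with $x=y+\varepsilon/2$ and $\Gamma=\{0,1,\dots\}$, and then (3), gives
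$$\mathbb E\big[e^{ny^2/2}\mathbf 1\{y\ge0\}\big]\le\sqrt e\,e^{-n\varepsilon^2/8}\sum_{j\ge0}e^{-j\varepsilon/2}.$$
This is summable in $n$, so (4) proves the claim. By (2), bad rounds cost at most $C_\varepsilon$ in total.

**Step 2: Removing the error of the best arm.** In a good round, write $\zeta_1=\zeta_{1,n_1(t)}$. Let $p'$ be the Gibbs distribution obtained by replacing $f_1$ with $f_1+\zeta_1$. The variational formula for KL, applied to $\eta^{-1}\log(p'/p)$, gives
$$D_{\rm KL}(\pi_t\|p)\le(1+\eta)D_{\rm KL}(\pi_t\|p')+\eta\log\sum_ap_a(p_a'/p_a)^\alpha.$$

Let $\psi(s)=\log\big(p_1+(1-p_1)e^{-s}\big)$. The last logarithm equals $\psi(\alpha\beta\zeta_1)-\alpha\psi(\beta\zeta_1)$. We have $\psi(0)=0$, and for $|s|\le\alpha\beta\varepsilon$,
$$0\le\psi''(s)\le(1-p_1)e^{-s}/p_1\le Ce^{-\beta\delta/2}.$$
The logarithm is therefore at most $C_\eta\beta^2e^{-\beta\delta/2}\zeta_1^2$.

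Since $\pi_t(1)\ge\mu_1$ in good rounds, (4) gives $\mathbb E\sum_{\rm good}\zeta_1^2\le CL$. This term thus contributes at most $C_\eta\beta e^{-\beta\delta/2}L=o(\Lambda)$ to the regret.

**Step 3: Charging regret to arms.** Define
$$\xi_n(\Delta',z)=\beta\Delta'-\ell_n(\Delta'-z).$$
Since $\ell_n$ is convex and $\beta$-Lipschitz, this function is concave in $z$ and nondecreasing in $\Delta'$.

In a good round, $\pi_t(a)\propto p_a'e^{\xi(a)}$, where $\xi(1)=0$ and $\xi(a)=\xi_{n_a}(\Delta_a+\zeta_1,\zeta_{a,n_a})$ for $a\ne1$. Let $h(x)=x-1+e^{-x}\ge0$. Then
$$D_{\rm KL}(\pi_t\|p')=\mathbb E_{\pi_t}\xi+\log\mathbb E_{\pi_t}e^{-\xi}\le\sum_{a\ne1}\pi_t(a)h(\xi(a)).$$

Fix $a\ne1$. Abbreviate $n=n_a(t)$, $\zeta_n=\zeta_{a,n}$ and $\xi=\xi(a)$, and write $\zeta_\star$ for the best arm's error $\zeta_{1,n_1(t)}$. It remains to bound the *charge* $\frac1\beta\mathbb E\sum_{\rm good}\pi_t(a)h(\xi)$.

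For $x\ge0$ we have $\beta x-\beta^2/(2n)\le\ell_n(x)\le\beta x$. In a good round, $\hat\Delta_a=\Delta+\zeta_\star-\zeta_n\ge0$, and the normalizer of $\pi_t$ is at least $\mu_1$. Hence
$$\beta\zeta_n\le\xi\le\beta\zeta_n+\frac{\beta^2}{2n},\qquad\xi\le C\beta,\qquad\pi_t(a)\le Ce^{-\ell_n(\hat\Delta_a)}=Ce^{\xi-B-\beta\zeta_\star}.\tag{6}$$

**Step 4: The first $m$ pulls.** Put $\Delta^\pm=\Delta\pm\varepsilon$. In a good round,
$$h(\xi)\le H_n:=\xi_n(\Delta^+,\zeta_n)-1+e^{-\xi_n(\Delta^-,\zeta_n)}.$$
Also $H_n\ge h(\xi_n(\Delta,\zeta_n))\ge0$ always. By concavity, the first term of $H_n$ has mean at most $\beta\Delta^+-\ell_n(\Delta^+)$.

For the exponential term, put $x=\Delta^--\zeta_n$ and distinguish the following cases.

- On $\{x\ge\beta/n\}$, it equals $e^{-\beta\zeta_n-\beta^2/(2n)}$. By (3), this event contributes at most $1$ to the mean.
- On $\{x<\beta/n\}$, it is at most $e^{-\beta\Delta^-+nx^2/2}$. Apply (5) with $\Gamma=\{\beta-j:j=0,1,\dots\}$, and then (3). This event contributes at most $\sqrt e\sum_je^{-j\Delta^-}\le C$.
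- When $n\ge2\beta/\Delta^-$, the second case has a better bound. The event $x<\beta/n$ then forces $\zeta_n>\Delta^-/2$, and the exponential term is at most one. The contribution is at most $e^{-cn}$.

It follows that $\sum_n\big(\mathbb Ee^{-\xi_n(\Delta^-,\zeta_n)}-1\big)_+\le C\beta$.

By (4), and since $\ell_n$ increases with $n$, the rounds with $n\le m$ are charged at most
$$\int_0^m\Big(\Delta^+-\frac{\ell_n(\Delta^+)}\beta\Big)dn+C=\beta\,\varphi\Big(\frac{m\Delta^+}\beta\Big)+C.\tag{7}$$
Here $\varphi(y)=y-y^2/4$ for $y\le1$, and $\varphi(y)=\frac34+\frac12\log y$ for $y\ge1$. The function $\varphi$ is increasing and concave, with $\varphi(0)=0$. Substitution shows that $\varphi(N(u)\Delta/\beta)=\Psi(u/B)$.

**Step 5: Cold arms.** Let $N=N(L)$, so that $\ell_N(\Delta)=L$ and $N\le C\beta$. Take $m=(1+\eta)N$. By concavity, (7) is at most $(1+\eta)^2\Lambda_a^{\rm ex}+C$.

For $n\le2N$ we have $\partial_n\ell_n(\Delta)=\frac12\min\{\Delta,\beta/n\}^2\ge c$. Also $\ell_n'(x)\le nx$ for $x\ge0$. If $\varepsilon$ is small enough in terms of $\eta$, then
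$$\ell_m(\Delta-2\varepsilon)\ge L+c\eta N-C\varepsilon N\ge L.$$
In particular, $\beta(\Delta-\varepsilon)\ge L$. By (6),
$$\pi_t(a)h(\xi)\le C\beta\,\pi_t(a)+Ce^{-\beta(\Delta-\varepsilon)}\le C\beta\,\pi_t(a)+C/T.$$

Consider the good rounds with $n>m$. If $|\zeta_n|\le\varepsilon$, then $\hat\Delta_a\ge\Delta-2\varepsilon$, so $\pi_t(a)\le C/T$. Over the rounds with $|\zeta_n|>\varepsilon$, the expected sum of $\pi_t(a)$ is at most $C_\varepsilon$, by (4). The rounds with $n>m$ are therefore charged at most $C_\varepsilon$.

**Step 6: Warm arms.** Take $m=M$ from Lemma 1(3). Then (7) equals $\Lambda_a+O(\beta)$.

For the remaining rounds, set
$$s=\beta^2/M,\qquad Z=\sqrt M\sup_{n\ge M}|\zeta_n|,\qquad V=\sqrt s\,Z+s/2.$$
The definition of $M$ gives $2s\le1+D_+$. Sample means form a reverse martingale, so the maximal inequality gives $\mathbb P(Z>z)\le2e^{-z^2/2}$. Since $\sqrt sZ\le Z^2/4+s$,
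$$\mathbb E\big[V^2e^V\big]\le Cse^{2s}\,\mathbb E\big[(1+Z^2)e^{Z^2/4}\big]\le Cse^{D_+}.$$

When $n>M$, (6) gives $|\xi|\le V$. Thus $e^\xi h(\xi)=\int_0^\xi ve^v\,dv\le V^2e^V$, and
$$\pi_t(a)h(\xi)\le Ce^{-B}e^{-\beta\zeta_\star}V^2e^V.$$

The variable $V$ is independent of the rewards of arm $1$, and $\pi_t(1)\ge\mu_1$ in good rounds. Applying (4) to arm $1$ bounds the charge of these rounds by
$$\frac C\beta\,e^{-B}se^{D_+}\sum_{k=1}^T\mathbb E\big[e^{-\beta\zeta_{1,k}}\mathbf 1\{|\zeta_{1,k}|\le\varepsilon\}\big].$$

The terms with $k\ge\beta^2$ are at most $\sqrt e$, by (3). The other terms sum to at most $\beta^2e^{\beta\varepsilon}$. This is at most $CT$, because a warm arm has $B\le(1+o(1))L$, and $\varepsilon\le\Delta/4$. The charge is therefore at most
$$\frac C\beta\,se^{D_+-D}=\frac{C\beta\max\{1,e^{-D}\}}{M}\le C\beta=o(\Lambda).$$

Combining the six steps gives $R(f)\le(1+\eta)^3\Lambda+o(\Lambda)$. Since $\eta$ was arbitrary, the theorem follows. ∎

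## Appendix E: Proof of Theorem 2

For scalars $q\ge0$ and $w>0$, let $d(q,w)=q\log(q/w)-q+w\ge0$. Then $D_{\rm KL}(\pi\|p)=\sum_ad(\pi(a),p_a)$. We will bound disjoint parts of the resulting sum over arms and rounds. For every real $\lambda$,
$$d(q,w)\ge\lambda q-w(e^\lambda-1).\tag{8}$$

### E.1 The Exploration Cost

**Lemma 2.** *Suppose $\beta\to\infty$ and the policy is uniformly efficient. For every suboptimal arm, uniformly over $f\in\mathcal K$,*
$$\frac1\beta\sum_{t\le\min\{T,e^B\}}\mathbb E\,d(\pi_t(a),p_a)\ge\Lambda_a^{\rm ex}-o(\Lambda).$$

*Proof.* If $B<L/2$, then $\Lambda_a^{\rm ex}=O(\beta\log L)=o(\Lambda)$ and there is nothing to prove. Assume $B\ge L/2$. Fix $\eta\in(0,\delta/4)$ and put $\omega=\log^2L$.

Let $Q_t=\sum_{s\le t}\pi_s(a)$. Then $m_t=\mathbb EQ_t$ is the expected number of pulls of $a$ in the first $t$ rounds. We claim that, for large $T$,
$$m_t\ge(1-C\eta)\,N(\log t)\quad\text{whenever }t\le T\text{ and }\omega\le\log t\le B-\omega.\tag{9}$$

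Write $u=\log t$. Let $f'$ be obtained by raising $f_a$ by $y$, and let $p'$ be its target. For any event $\mathcal E$ determined by the first $t$ rounds, the chain rule and data processing for KL give [11]
$$m_t\,y^2/2\ \ge\ \mathbb P_f(\mathcal E)\log\frac1{\mathbb P_{f'}(\mathcal E)}-\log2.\tag{10}$$
All alternatives below lie in one compact subset of $\mathcal U$, which depends on $\eta$. So the regret is at most $L^\kappa$ under $f$ and under each of them.

*An alternative that makes the arm best.* Take $y=\Delta+\eta$ and $\mathcal E=\{Q_t\le t/2\}$. On any instance,
$$D_{\rm KL}(\pi\|p)\ge\beta\sum_b\pi(b)\Delta_b-C.$$
Under either $f$ or $f'$, putting total mass at least $t/2$ on suboptimal arms during the first $t$ rounds therefore costs at least $\eta t/4$, once $\beta$ is large.

By Markov's inequality, both $\mathbb P_f(\mathcal E^c)$ and $\mathbb P_{f'}(\mathcal E)$ are at most $C_\eta L^\kappa/t$. Uniformly for $u\ge\omega$, (10) gives
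$$m_t\ge(1-o(1))\frac{2u}{(\Delta+\eta)^2}.$$
This proves (9) for $u\le B/2$. It also covers $B/2\le u\le B/2+\eta\beta$, where $N(u)\le\beta/(\Delta-2\eta)$.

*An alternative that keeps the arm suboptimal.* Suppose $u\ge B/2+\eta\beta$. Since $u\le L$, this implies $\beta\le CL$. Put $z=B-u\ge\omega$, and take $y=2z/\beta\le\Delta-2\eta$. Then
$$tp_a\le Ce^{-z},\qquad tp_a'\ge ce^{z}.$$

Let $\mathcal E=\{Q_t<tp_a'/2\}$. Under $f$, inequality (8) with $\lambda=1$ gives $m_t\le\beta L^\kappa+2tp_a$. On $\mathcal E$, inequality (8) with $\lambda=-1$ gives
$$\sum_{s\le t}d(\pi_s(a),p_a')\ge(1-e^{-1})tp_a'-Q_t\ge tp_a'/8.$$

By Markov's inequality, both $\mathbb P_f(\mathcal E^c)$ and $\mathbb P_{f'}(\mathcal E)$ are at most $CL^{\kappa+1}e^{-z}$. Since $z\ge\log^2L$, (10) gives
$$m_t\ge(1-o(1))\frac{2z}{y^2}=(1-o(1))N(u).$$
This completes the proof of (9).

*Summing over time scales.* Apply (8) in round $t$ with $\lambda_t=B-\log t$. Since $p_ae^{\lambda_t}\le C/t$,
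$$\sum_{t\le\min\{T,e^B\}}\mathbb E\,d(\pi_t(a),p_a)\ \ge\sum_{t\le\min\{T,e^B\}}\lambda_t(m_t-m_{t-1})-CL\ =\int_0^Bm_{\min\{\lfloor e^u\rfloor,T\}}\,du-CL.$$

Put $v=\min\{L,B-\omega\}$. The sequence $m_t$ is nondecreasing, and $(\log N)'\le1/\omega$ on $[\omega,B-\omega]$. By (9), the integrand is therefore at least $(1-C\eta)N(\min\{u,v\})$ for $u\ge\omega+1$. By (1), the last display is at least
$$(1-C\eta)\,\beta^2\Psi(v/B)-C\omega^2-CL.$$

If $D\ge\omega$, then $v/B=x_a$. Otherwise $B$ is of order $L$, and both $\Psi(v/B)$ and $\Psi(x_a)$ equal $(\frac12+o(1))\log B$. Dividing by $\beta$ and letting $\eta\to0$ proves the lemma. ∎

### E.2 The Estimation Cost

Fix $f\in\mathcal U$ and $0<r<\min\{1,\beta_0\Delta_{\min}/4\}$. Let $f'=f+(r/\beta)X$, where the coordinates of $X$ are independent with density $\frac{15}{16}(1-x^2)^2$ on $[-1,1]$. This prior has Fisher information $10\beta^2/r^2$ in each coordinate. Its support lies in a fixed compact subset of $\mathcal U$.

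Write $\bar{\mathbb E}$ for expectation under the prior and the policy. Put $p'=S_\beta(f')$ and $\bar R=\bar{\mathbb E}R(f')$.

**Lemma 3.** *Let $G=\beta\bar R/r+10\beta^2/r^2$. For every policy, arm $a$ and round $t\le T$,*
$$\bar{\mathbb E}\,d(\pi_t(a),p_a')\ \ge\ e^{-13r}\,\frac{\beta^2}2\sum_b\frac{p_a(\mathbf 1\{a=b\}-p_b)^2}{tp_b+G}.$$

*Proof.* Every $p_b'$ lies in $I_b=[e^{-2r}p_b,\,e^{2r}p_b]$. Summing (8) over rounds with $\lambda=r$ gives
$$\bar{\mathbb E}\,n_b(t)\le e^{3r}tp_b+\beta\bar R/r.$$

Let $q$ be the projection of $\pi_t(a)$ onto $I_a$. The function $d(\cdot,p_a')$ is convex and is minimized at $p_a'$. Its second derivative is at least $e^{-2r}/p_a$ on $I_a$. Hence
$$d(\pi_t(a),p_a')\ge e^{-2r}\frac{(q-p_a')^2}{2p_a}.$$

We now apply the van Trees argument [12]. Let $s_b$ be the derivative in $f_b'$ of the log joint density of $f'$ and the history before round $t$. It is the prior score plus $\sum_{j<t}\mathbf 1\{A_j=b\}(Y_j-f_b')$. These scores are orthogonal, and
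$$\bar{\mathbb E}s_b^2=\bar{\mathbb E}n_b(t)+10\beta^2/r^2\le e^{3r}(tp_b+G).$$

The prior vanishes on the boundary of its support. Integration by parts therefore gives $\bar{\mathbb E}[(q-p_a')s_b]=\bar{\mathbb E}\,\partial_bp_a'$. By Bessel's inequality,
$$\bar{\mathbb E}(q-p_a')^2\ge\sum_b\frac{(\bar{\mathbb E}\,\partial_bp_a')^2}{\bar{\mathbb E}s_b^2}.$$

Finally, $\partial_bp_a'=\beta p_a'(\mathbf 1\{a=b\}-p_b')$ has constant sign. Its absolute value is at least $e^{-4r}\beta p_a|\mathbf 1\{a=b\}-p_b|$. Combining these estimates proves the lemma. ∎

### E.3 Combining the Two Costs

We show that $\bar R\ge(e^{-13r}-o(1))\Lambda$, where $\Lambda=\Lambda(f)$. This suffices, because the supremum in Theorem 2 is at least $\bar R$, and decreasing $r$ only shrinks the neighborhood. We may assume $\bar R\le\Lambda$.

*Bounded $\beta$.* Here $G=O(L)$. Sum Lemma 3 over all arms and rounds, using $\sum_ap_a(\mathbf 1\{a=b\}-p_b)^2=p_b(1-p_b)$. This gives
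$$\bar R\ge e^{-13r}\,\frac\beta2\sum_b(1-p_b)\sum_{t\le T}\frac{p_b}{tp_b+G}=\big(e^{-13r}-o(1)\big)\frac{K-1}2\beta L.$$

*$\beta\to\infty$ and all suboptimal arms are cold.* By Lemma 1, the estimation costs are negligible. Lemma 2 and Lemma 1(4) give $R(f')\ge(1-o(1))\Lambda$ uniformly on the support of the prior. Taking $f'=f$ also proves the pointwise statement of the theorem.

*$\beta\to\infty$ and some arm is warm.* Now $\Lambda/\beta\to\infty$ and $\beta^2\le G\le C_r\beta\Lambda$. For each $a\ne1$, split time at $\tau_a=e^{\beta\Delta_a+2r}$.

On the support of the prior, $\beta\Delta_a$ changes by at most $2r$. By Lemma 2 and Lemma 1(4), the terms of arm $a$ with $t\le\tau_a$ contribute at least $\Lambda_a^{\rm ex}-o(\Lambda)$ to $\bar R$.

For $t>\tau_a$, keep only the term $b=a$ in Lemma 3. We have $p_a\to0$, $p_a\ge ce^{-\beta\Delta_a}$ and $(\tau_a+1)p_a\le C\le G$. Therefore
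$$\sum_{\tau_a<t\le T}\frac{p_a}{tp_a+G}\ \ge\ \log\frac{Tp_a+G}{2G}\ \ge\ \log\Big(1+\frac{Te^{-\beta\Delta_a}}{\beta^2}\Big)-\log\frac{C_r\Lambda}\beta.$$
This also holds when the sum is empty. Since $\beta\log(C_r\Lambda/\beta)=o(\Lambda)$, these rounds contribute at least $e^{-13r}\Lambda_a^{\rm est}-o(\Lambda)$.

Adding the two contributions over all suboptimal arms completes the proof. ∎
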